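# What a GAN Learns When Its Primal-Dual Dynamics Do Not Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for generative adversarial networks (GANs) ask for a discriminator that learns fast relative to the generator. We study what the same algorithm learns when this requirement is violated. Our model has a linear generator with $k$ latent dimensions, data in dimension $d$, and a regularized discriminator that is linear on quadratic features. A single parameter $\delta$ combines the stepsize ratio and the regularization. For every positive definite data covariance and almost every initialization, the mixture of past generators matches the *entire* covariance, even when $k=1$. Its nuclear norm error is at most $\delta d(d+1)/(2k)$ plus a discretization term, and the constant is asymptotically sharp. With stepsizes tuned to a horizon $N$, the error is $\tilde O(N^{-1/2})$. For white data of variance $\sigma$ we determine the long-run dynamics. The algorithm is a damped QR iteration, and almost every run approaches a rigid rotation through exactly $\min\{d,k\lceil\sigma/\delta\rceil\}$ dimensions. The limiting spectrum of the discriminator is given by zeros of Laguerre polynomials.

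## 1 Introduction

A GAN (Goodfellow et al., 2014) is usually trained by alternating one gradient step for the generator with one for the discriminator. The iterates often fail to settle. The generator covers part of the data, the discriminator learns to reject that part, and the generator moves elsewhere (Metz et al., 2017).

The paper *Understand the dynamics of GANs via Primal-Dual Optimization*, cited below as [PD], analyzes this algorithm when the discriminator is linear on fixed features and has a strongly convex regularizer. Its condition for reaching a stationary solution bounds the ratio of the two stepsizes from below. If the generator is too small for the data, however, every stationary solution is a poor model. This raises three questions. What does the algorithm do when the stepsize condition fails? How much of the data does the moving generator visit? Can such a run produce a better model than a convergent one?

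We answer them for the linear generator and the regularized feature discriminator of [PD], with quadratic features. All our theorems concern the discrete alternating algorithm. There are two contributions. 1) For an arbitrary covariance, a slow discriminator makes the uniform mixture of the iterates match the data covariance to any prescribed accuracy, whatever the latent dimension. 2) For white data we find the limit of almost every run. The number of dimensions visited is a step function of the stepsize ratio, and the onset of non-convergence is its first step.

Earlier work falls into three groups. The first concerns convergence. Two-timescale guarantees are developed by Lin et al. (2024), the ratio needed for local convergence is studied by Li et al. (2022), and Mourrat (2026) constructs non-convergent examples under PL conditions. These results do not measure the quality of a run that keeps moving.

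The second group studies linear generators. Covariance learning is a test case in Daskalakis et al. (2018), Gemp & Mahadevan (2018) and, with regularization, Fiez & Ratliff (2020). For a related game, Feizi et al. (2017) prove global stability with white data and $k=d$, using a log-determinant Lyapunov function. Our potential has logarithmic terms of the same kind. Wang et al. (2019) identify oscillating and mode-collapsing phases of a solvable model from the local stability of its fixed points. We give a global description of the motion inside a non-convergent phase.

The third group concerns mixtures of generators. Arora et al. (2017) show that approximate mixed equilibria exist. Grnarova et al. (2017) compute one at rate $O(N^{-1/2})$ for general generators, but each step calls an oracle for global minimization over the generator. Hsieh et al. (2018) optimize over probability measures and approximate their method by Langevin sampling. To our knowledge, it was not known that plain alternating gradient steps produce such a mixture when no single generator fits the data.

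Our tools come from mechanics. Without regularization, the continuous-time limit is a matrix version of the Nosé–Hoover thermostat (Hoover, 1985) and preserves a Gaussian measure. The closest precedent is the work of Benaïm & Gauthier (2015) on self-repelling motion on compact manifolds. They find an invariant measure with a Gaussian factor, and they solve the noiseless case on the circle in a rotating frame. Regularization and discretization destroy the invariance, and we control the defect by the change of variables behind fluctuation theorems (Evans & Searles, 2002). For white data we use the staircase form from control theory (Van Dooren, 1981) and the link between the QR algorithm and the Toda lattice (Symes, 1982). A forced Toda chain without friction is studied by Deift et al. (2020).

Section 2 sets up the model. Section 3 states the results, and Section 4 works out examples. The proofs are in the appendix.

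## 2 The GAN and its min-max problem

Let the data $\mathbf y\in\mathbb R^d$ have second moment matrix $\Sigma$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_d>0$. We call $\Sigma$ the covariance. Let the seed $\mathbf x\in\mathbb R^k$ have second moment matrix $I_k$. Neither needs to be Gaussian. The generator is $G(x)=Xx$ with $X\in\mathbb R^{d\times k}$. The discriminator is $F(y)=y^TYy$ with $Y$ symmetric, so it is linear on
$$n=d(d+1)/2$$
features. Equation 7 of [PD] becomes
$$\min_X\max_Y\ f(X,Y)=\langle\Sigma-XX^T,Y\rangle-\lambda\|Y\|^2. \tag{1}$$
Throughout, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_*$ is the nuclear norm.

Since $XX^T$ has rank at most $k$, the Eckart–Young–Mirsky theorem gives
$$\|\Sigma-XX^T\|_*\ge\sigma_{k+1}+\dots+\sigma_d \tag{2}$$
for every generator, including the global solution of (1).

Given iterates $X_1,\dots,X_N$, we can instead choose one uniformly at random and sample from it. This mixture has covariance
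$$\bar S_N=\frac1N\sum_{r=1}^NX_rX_r^T.$$
For $\lambda>0$, the mixture and the discriminator $Y=0$ have duality gap $\|\Sigma-\bar S_N\|^2/(4\lambda)$. A small covariance error therefore gives an approximate mixed equilibrium. If the iterates converge, the limit of $\bar S_N$ is still subject to (2).

## 3 Algorithm and long-run analysis

### 3.1 Algorithm description

The gradient primal-dual algorithm of [PD], with stepsizes $1/\beta$ and $\rho$, reads
$$X_{r+1}=X_r+\tfrac2\beta Y_rX_r,\qquad Y_{r+1}=Y_r+\rho\,(\Sigma-X_{r+1}X_{r+1}^T-2\lambda Y_r).$$
Set
$$h=\sqrt{2\rho/\beta},\qquad B=\sqrt{2/(\beta\rho)}\;Y,\qquad \delta=2\lambda^2\beta\rho,\qquad\Lambda=\sqrt\delta.$$
One iteration is then the map $\Psi:(X,B)\mapsto(X^+,B^+)$ given by
$$X^+=(I+hB)X,\qquad B^+=B+h\,(\Sigma-X^+X^{+T}-\Lambda B). \tag{3}$$
For fixed $\lambda>0$, the stepsizes can be chosen to give any positive pair $(h,\delta)$. Decreasing $h$ shrinks both stepsizes at a fixed ratio. Decreasing $\delta$ slows the discriminator relative to the generator.

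**Remark 1 (the discriminator's memory).** The matrix $C_r=\Sigma-\Lambda B_r=\Sigma-2\lambda Y_r$ satisfies
$$C_{r+1}=(1-h\Lambda)C_r+h\Lambda\,X_{r+1}X_{r+1}^T.$$
It is an exponential moving average of the generated covariances.

### 3.2 Arbitrary covariance

Write $S=XX^T$ and $M=S+B^2$. The function $E(X,B)=\operatorname{Tr}(\Sigma^{-1}M)$ is a positive definite quadratic form. Let $\varphi\propto e^{-kE/2}$ be the corresponding Gaussian probability density. For $z=(X,B)$ define
$$\psi(z)=\log\frac{\varphi(\Psi z)\,\det D\Psi(z)}{\varphi(z)}.$$
This function measures how far $\Psi$ is from preserving $\varphi$.

**Lemma 1.** *Suppose that*
$$\|X\|\le R/2,\quad\|B\|\le R,\quad\|\Sigma\|\le R^2,\quad0\le\Lambda\le R,\quad hR\le1/2. \tag{4}$$
*Then*
$$M^+-M=h(B\Sigma+\Sigma B-2\Lambda B^2)+\mathcal E,\qquad\|\mathcal E\|_*\le14h^2R^4, \tag{5}$$
$$\psi(z)\ge kh\Lambda\operatorname{Tr}(\Sigma^{-1}B^2)-nh\Lambda(1+h\Lambda)-8kh^2R^4/\sigma_d. \tag{6}$$

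**Lemma 2.** *Suppose that*
$$\Lambda>0,\qquad R\ge4\|\Sigma+\delta I\|/\Lambda,\qquad h\le\Lambda/(48R^2). \tag{7}$$
*Then (4) holds on the ball $\mathcal K_R=\{\|X\|^2+\|B+\Lambda I\|^2\le R^2/4\}$, and $\Psi$ maps this ball into itself.*

In particular, the projections in [PD] are never active if the constraint sets are large enough.

**Theorem 1.** *Assume (7). For almost every $(X_0,B_0)\in\mathcal K_R$,*
$$\limsup_{N\to\infty}\|\Sigma-\bar S_N\|_*\le\frac{d(d+1)}{2k}\,\delta+\frac{16\Lambda R^4}{\sigma_d}\,h. \tag{8}$$
*More precisely, draw $(X_0,B_0)$ from a law on $\mathcal K_R$ with density at most $e^D\varphi$. For each $N\ge1$ and $\eta\in(0,1)$, with probability at least $1-\eta$, the error $\|\Sigma-\bar S_N\|_*$ is at most the right side of (8) plus*
$$\frac1{hN}\left(\sqrt d\,R+\frac{\Lambda R^2}{\sigma_d}+\frac\Lambda k\Big(D+\log\frac1\eta\Big)\right).$$

Any bounded density with bounded support satisfies the density hypothesis for some $D$, so the initialization need not depend on $\Sigma$. The leading term of (8) does not depend on $\Sigma$ either. When this term is below $\sigma_{k+1}+\dots+\sigma_d$ and $h$ is small, almost every run gives a mixture strictly better than every single generator. Some initial points must be excluded, since stationary solutions exist.

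If the stepsizes are tuned to the horizon, the error tends to zero. The next result also covers $\lambda=0$.

**Theorem 2.** *Draw $(X_0,B_0)$ from a density at most $e^D\varphi$. Given $N\ge1$ and $\eta\in(0,1)$, set*
$$R^2=\frac{16\sigma_1}k\Big(dk+n+D+3+\log\frac{N+1}\eta\Big),\qquad h=\frac1{R^2}\sqrt{\frac{\sigma_d}{8kN}},$$
*and let $0\le\Lambda\le\min\{R,1/(nhN)\}$. With probability at least $1-\eta$,*
$$\|\Sigma-\bar S_N\|\le5R^3\sqrt{\frac k{\sigma_dN}}.$$

### 3.3 White data

Now let $\Sigma=\sigma I$, $k<d$ and $\delta>0$. Assume that $\kappa=\sigma/\delta$ is not an integer.

Write $d=kL+k'$ with $1\le k'\le k$. Give each index $i\in\{1,\dots,d\}$ the *level* $\ell_i=\lfloor(i-1)/k\rfloor$. Each $i>k$ has a *parent* one level lower:
$$\pi(i)=i-k\quad(k<i\le kL),\qquad\pi(i)=i-k'\quad(i>kL).$$
The map $\pi$ is strictly increasing and divides the indices into $k$ chains.

Let $\mathcal S$ be the linear space of pairs $(U,J)$, with $U\in\mathbb R^{d\times k}$ and $J$ symmetric, such that
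$$U_{ij}=0\ \text{ for }i>j,\qquad J_{ij}=0\ \text{ for }i>k,\ j<\pi(i).$$
The *pivots* of such a pair are $a_i=U_{ii}$ for $i\le k$ and $a_i=J_{i,\pi(i)}$ for $i>k$.

**Lemma 3.** *Almost every $(X,B)$ has the form $(QUZ^T,QJQ^T)$, where $Q,Z$ are orthogonal and $(U,J)\in\mathcal S$ has positive pivots. Assume (4), and let $I+hJ=OP$ be the QR factorization, with $O$ orthogonal and $P$ upper triangular with positive diagonal. Then (3) keeps $Z$, replaces $Q$ by $QO$, and acts on $(U,J)$ by*
$$\Phi_h:\quad U^+=PU,\qquad J^+=(1-h\Lambda)\,O^TJO+h(\sigma I-U^+U^{+T}). \tag{9}$$
*This map preserves $\mathcal S$, and*
$$a_i^+=P_{ii}\,a_i\quad(i\le k),\qquad a_i^+=(1-h\Lambda)\frac{P_{ii}}{P_{\pi(i)\pi(i)}}\,a_i\quad(i>k). \tag{10}$$

Let $J_-$ be the strictly lower triangular part of $J$, and put $\Omega=J_--J_-^T$. Then $O=I+h\Omega+\mathcal O(h^2)$ and $P=I+h(J-\Omega)+\mathcal O(h^2)$. So $\Phi_h$ is a smooth first-order discretization of
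$$\dot U=(J-\Omega)U,\qquad\dot J=J\Omega-\Omega J+\sigma I-UU^T-\Lambda J. \tag{11}$$
For $k=1$ the matrix $J$ is tridiagonal, and (11) is a Toda lattice with friction and forcing.

This reduced system has a potential function at every stepsize ratio. Put
$$\nu_i=\min\{\ell_i,\kappa\},\qquad p=\min\{d,k\lceil\kappa\rceil\}.$$
Call $i$ *active* if $\ell_i<\kappa$, which is the same as $i\le p$. Let $c_i$ be the sum of $\sigma-\delta\nu_j$ over all $j\ge i$ in the chain of $i$. Thus $c_i>0$ for active $i$, and $c_i=0$ otherwise. Define
$$V=\|U\|^2+\|J-\Lambda\operatorname{diag}(\nu)\|^2-\sum_{i\le p}c_i\log a_i^2,$$
$$W=2\Lambda\sum_i(J_{ii}-\Lambda\nu_i)^2+4\Lambda\sum_{i<j}(1-\nu_j+\nu_i)J_{ij}^2.$$
On $\mathcal S$, a nonzero entry $J_{ij}$ has $|\ell_i-\ell_j|\le1$. Hence $W\ge0$.

**Lemma 4.** *On the part of $\mathcal S$ where the active pivots are positive, $\dot V=-W$ along (11), and $V$ has a unique minimizer $z_*=(U_*,J_*)$. It is given by*
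$$J_{ii}=\Lambda\nu_i,\qquad a_i^2=c_i\ \ (i\le k),\qquad a_i^2=c_i/2\ \ (i>k), \tag{12}$$
*with all other free entries zero. Moreover:*

*(a) If a solution of (11) has nonnegative pivots and $W=0$ on a time interval, it equals $z_*$ there.*

*(b) The point $z_*$ is an equilibrium, and every eigenvalue of its linearization on $\mathcal S$ has negative real part.*

Split $p$ into $k$ integers $m_1,\dots,m_k$ that differ by at most one. These are the numbers of active indices in the chains. Let $L_m^{(\alpha)}$ denote the generalized Laguerre polynomial.

**Theorem 3.** *Fix $d,k,\sigma,\delta$ as above, and fix $R$ as in (7). There are $h_0,c>0$ such that, for each $0<h\le h_0$, there are a point $(U_h,J_h)=z_*+\mathcal O(h)$ and an orthogonal matrix $O_h$ with the following properties for almost every $(X_0,B_0)\in\mathcal K_R$.*

*(i) The run approaches a rigid rotation. For some orthogonal $Q,Z$ depending on the initial point,*
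$$X_r=QO_h^{\,r}U_hZ^T+\mathcal O(e^{-chr}),\qquad B_r=QO_h^{\,r}J_hO_h^{-r}Q^T+\mathcal O(e^{-chr})$$
*as $r\to\infty$. If $\delta>\sigma$, the iterates converge. If $\delta<\sigma$, then $\|\nabla_Xf(X_r,Y_r)\|$ has a positive limit.*

*(ii) The spectrum of $C_r$ converges. Exactly $d-p$ of the limiting eigenvalues are zero. The other $p$ are positive and equal, up to $\mathcal O(h)$, to $\delta/2$ times the zeros of*
$$\prod_{j=1}^kL_{m_j}^{(2\kappa-2m_j+1)}.$$

*(iii) The covariance $\bar S_N$ converges to a matrix $\bar S_\infty$ of rank exactly $p=\min\{d,k\lceil\sigma/\delta\rceil\}$, and*
$$\|\Sigma-\bar S_\infty\|_*=\sum_{i=1}^d\min\Big\{\sigma,\ \delta\Big\lfloor\frac{i-1}k\Big\rfloor\Big\}+\mathcal O(h). \tag{13}$$

Each time $\sigma/\delta$ passes an integer, the generator gains $k$ more dimensions, until it visits all of $\mathbb R^d$.

**Remark 2 (sharpness).** If $k$ divides $d$ and $p=d$, the sum in (13) equals $\delta d(d-k)/(2k)$. The constant in Theorem 1 is therefore optimal up to the factor $(d+1)/(d-k)$, which tends to one as $d/k\to\infty$.

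**Remark 3 (the stepsize condition of [PD]).** In the notation of [PD], problem (1) has $L_X=0$, $\gamma=L_Y=2\lambda$, and $L_{g,2}$ independent of $\sigma$. Condition (12) of that paper, as printed, then holds for any fixed $\beta\rho>L_{g,2}/(2\lambda)$ once $\rho$ is small. Theorem 3(i) shows that this does not ensure convergence, since the lower bound on $\beta\rho$ must grow with $\sigma$. The cause appears to be the estimate of the term $\mathsf A_2^r$ in its Appendix B.2, which uses $L_X$ where $L_{g,2}$ is needed.

## 4 Examples

The following values come from the formulas above in the limit $h\to0$. They are not simulations.

**A rotating line.** Let $d=2$, $k=1$ and $\delta<\sigma$. Then
$$U_*=\begin{pmatrix}\sqrt{2\sigma-\delta}\\0\end{pmatrix},\qquad J_*=\begin{pmatrix}0&\omega\\\omega&\Lambda\end{pmatrix},\qquad\omega=\sqrt{\frac{\sigma-\delta}2}.$$
The generator travels around a circle, turning by about $h\omega$ per iteration. The mixture has covariance $(\sigma-\delta/2)I$ and error $\delta$. Every single generator has error at least $\sigma$.

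**Partial coverage.** Let $k=1$, $\sigma=1$, $\delta=0.4$ and $d\ge3$. However large $d$ is, the generator settles into a three-dimensional subspace. The nonzero eigenvalues of $C_r$ tend to $0.2$ times the zeros of $L_3^{(0)}$, which gives approximately $0.083$, $0.459$ and $1.258$. For $d=3$ the mixture has error $1.2$, compared with $2$ for the global solution of (1).

## 5 Conclusion

For the GAN (1) with a small latent dimension, a slow discriminator prevents convergence and improves the mixture of the iterates. For white data, the resulting motion is an equilibrium of a damped Toda system seen in a rotating frame. Our results use exact gradients and a linear generator, and they concern second moments, which are all that this discriminator sees. The exact description also requires white data and a non-integer $\sigma/\delta$, and we have not made $h_0$ explicit. The attractors for a general covariance remain to be described.

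## References

[PD] Anonymous. Understand the dynamics of GANs via primal-dual optimization. Manuscript under double-blind review.

S. Arora, R. Ge, Y. Liang, T. Ma, and Y. Zhang. Generalization and equilibrium in generative adversarial nets. *ICML*, 2017.

M. Benaïm and C.-E. Gauthier. Self-repelling diffusions on a Riemannian manifold. arXiv:1505.05664, 2015.

C. Daskalakis, A. Ilyas, V. Syrgkanis, and H. Zeng. Training GANs with optimism. *ICLR*, 2018.

P. Deift, L.-C. Li, H. Spohn, C. Tomei, and T. Trogdon. On the open Toda chain with external forcing. arXiv:2012.02244, 2020.

D. J. Evans and D. J. Searles. The fluctuation theorem. *Advances in Physics*, 51, 2002.

S. Feizi, F. Farnia, T. Ginart, and D. Tse. Understanding GANs: the LQG setting. arXiv:1710.10793, 2017.

T. Fiez and L. Ratliff. Gradient descent-ascent provably converges to strict local minmax equilibria with a finite timescale separation. arXiv:2009.14820, 2020.

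I. Gemp and S. Mahadevan. Global convergence to the equilibrium of GANs using variational inequalities. arXiv:1808.01531, 2018.

I. Goodfellow et al. Generative adversarial nets. *NIPS*, 2014.

P. Grnarova, K. Y. Levy, A. Lucchi, T. Hofmann, and A. Krause. An online learning approach to generative adversarial networks. arXiv:1706.03269, 2017.

W. G. Hoover. Canonical dynamics: equilibrium phase-space distributions. *Physical Review A*, 31, 1985.

Y.-P. Hsieh, C. Liu, and V. Cevher. Finding mixed Nash equilibria of generative adversarial networks. arXiv:1811.02002, 2018.

H. Li, F. Farnia, S. Das, and A. Jadbabaie. On convergence of gradient descent ascent: a tight local analysis. arXiv:2207.00957, 2022.

T. Lin, C. Jin, and M. I. Jordan. Two-timescale gradient descent ascent algorithms for nonconvex minimax optimization. arXiv:2408.11974, 2024.

L. Metz, B. Poole, D. Pfau, and J. Sohl-Dickstein. Unrolled generative adversarial networks. *ICLR*, 2017.

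J.-C. Mourrat. PL conditions do not guarantee convergence of gradient descent-ascent dynamics. arXiv:2602.16517, 2026.

W. W. Symes. The QR algorithm and scattering for the finite nonperiodic Toda lattice. *Physica D*, 4, 1982.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.

P. Van Dooren. The generalized eigenstructure problem in linear system theory. *IEEE Transactions on Automatic Control*, 26, 1981.

C. Wang, H. Hu, and Y. M. Lu. A solvable high-dimensional model of GAN. *NeurIPS*, 2019.

## A Analysis for an arbitrary covariance

We write $\{A,A'\}=AA'+A'A$.

### A.1 Proof of Lemma 1

Conditions (4) give $\|X^+\|\le R$ and
$$\|X^+-X\|\le hR^2,\qquad\|S^+-S\|_*\le2hR^3,\qquad\|B^+-B\|\le3hR^2. \tag{14}$$
From (3),
$$S^+-S=h\{B,S\}+h^2BSB,$$
$$(B^+)^2-B^2=h\{B,\Sigma-S^+-\Lambda B\}+(B^+-B)^2.$$
Adding these gives (5) with
$$\mathcal E=h^2BSB-h\{B,S^+-S\}+(B^+-B)^2.$$
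The three terms have nuclear norm at most $h^2R^4$, $4h^2R^4$ and $9h^2R^4$. Taking the trace against $\Sigma^{-1}$ yields
$$\tfrac k2(E^+-E)\le kh\operatorname{Tr}B-kh\Lambda\operatorname{Tr}(\Sigma^{-1}B^2)+7kh^2R^4/\sigma_d. \tag{15}$$

Each half of the iteration changes only one variable, so
$$\det D\Psi=\det(I+hB)^k(1-h\Lambda)^n.$$
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\log\det D\Psi\ge kh\operatorname{Tr}B-kh^2R^2-nh\Lambda(1+h\Lambda). \tag{16}$$
Subtract (15) from (16). The terms in $\operatorname{Tr}B$ cancel, and $\sigma_d\le R^2$ gives (6). ∎

### A.2 Proof of Lemma 2

From (7) we have $R\ge4\sqrt d\,(\sigma_d+\delta)/\Lambda$. Hence
$$R\ge4\Lambda\sqrt d,\qquad R^2\ge64\,d\,\sigma_d. \tag{17}$$
Also $\|\Sigma\|\le\Lambda R/4$, and $\|B\|\le3R/4$ on $\mathcal K_R$. So (4) holds there.

Let $u=\|X\|^2+\|B+\Lambda I\|^2$. Expanding the squares gives
$$u^+=(1-2h\Lambda)u+2h\langle B+\Lambda I,\Sigma+\delta I\rangle-2h\langle B+\Lambda I,S^+-S\rangle+\|X^+-X\|^2+\|B^+-B\|^2.$$
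If $u\le R^2/4$, then (7) and (14) give
$$u^+\le(1-2h\Lambda)R^2/4+h\Lambda R^2/4+12h^2R^4\le R^2/4.\qquad∎$$

### A.3 Proof of Theorem 1

**Step 1: a bound on the discriminator.** The map $\Psi$ is an injective local diffeomorphism on $\{h\|B\|<1\}$. Indeed, the second equation of (3) determines $B$ from $(X^+,B^+)$, and the first then determines $X$.

Let $\mathcal G$ be a measurable set of initial points for which $z_0,\dots,z_{N-1}$ satisfy (4). Changing variables gives
$$\int_{\mathcal G}\exp\Big(\sum_{r<N}\psi(z_r)\Big)\varphi(z_0)\,dz_0=\int_{\Psi^N\mathcal G}\varphi\le1. \tag{18}$$
By Lemma 2 we may take $\mathcal G=\mathcal K_R$. Markov's inequality then shows that, with probability at least $1-\eta$,
$$\sum_{r<N}\psi(z_r)\le D+\log(1/\eta).$$

Put $T=hN$, and let $\overline B$ and $\overline{B^2}$ be averages over $r=0,\dots,N-1$. Insert (6) and multiply by $\Lambda/(kT)$. Since $\delta n\le R^4/\sigma_d$ by (17), we obtain
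$$\delta\operatorname{Tr}(\Sigma^{-1}\overline{B^2})\le\frac{\delta n}k+\frac{9\Lambda hR^4}{\sigma_d}+\frac{\Lambda(D+\log(1/\eta))}{kT}. \tag{19}$$

**Step 2: from the discriminator to the mixture.** Summing the second equation of (3) gives
$$\Sigma-\bar S_N=\Lambda\overline B+(B_N-B_0)/T. \tag{20}$$
On $\mathcal K_R$ we have $\|M\|_*\le R^2$. Summing (5) therefore gives
$$\{\overline B,\Sigma\}=2\Lambda\overline{B^2}+\mathcal E',\qquad\|\mathcal E'\|_*\le2R^2/T+14hR^4.$$

The inverse of the map $A\mapsto\{A,\Sigma\}$ is
$$\mathcal I(A)=\int_0^\infty e^{-t\Sigma}Ae^{-t\Sigma}\,dt.$$
It preserves positive semidefiniteness, and it satisfies $\operatorname{Tr}\mathcal I(A)=\frac12\operatorname{Tr}(\Sigma^{-1}A)$ and $\|\mathcal I(A)\|_*\le\|A\|_*/(2\sigma_d)$. Also $\|B_N-B_0\|_*\le\sqrt d\,R$. Hence every run in $\mathcal K_R$ satisfies
$$\big\|\Sigma-\bar S_N-2\delta\,\mathcal I(\overline{B^2})\big\|_*\le\frac{7\Lambda hR^4}{\sigma_d}+\frac1T\Big(\sqrt d\,R+\frac{\Lambda R^2}{\sigma_d}\Big). \tag{21}$$

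The matrix $2\delta\,\mathcal I(\overline{B^2})$ is positive semidefinite. Its nuclear norm is therefore its trace, which is the left side of (19). Adding (19) and (21) proves the finite-time bound.

For (8), draw the initial point uniformly from $\mathcal K_R$, take $\eta=(N+1)^{-2}$, and apply the Borel–Cantelli lemma. ∎

### A.4 Proof of Theorem 2

Let $\mathcal B=\{\|X\|^2+\|B\|^2\le R^2/4\}$. Since $R^2\ge16d\sigma_1$, conditions (4) hold on $\mathcal B$. There, (6) and the choices of $h$ and $\Lambda$ give $\psi\ge-3/N$.

Under $\varphi$, the variable $kE$ is chi-squared with $dk+n$ degrees of freedom, so $e^{kE/4}$ has mean $2^{(dk+n)/2}$. Outside $\mathcal B$ we have $E>R^2/(4\sigma_1)$. Thus
$$\int_{\mathcal B^c}\varphi\le\exp\Big(dk+n-\frac{kR^2}{16\sigma_1}\Big)=\frac{e^{-D-3}\eta}{N+1}.$$

Let $\mathcal G_r$ be the set of initial points whose first iterate outside $\mathcal B$ has index $r\le N$. The equality in (18), applied to $r$ steps, gives
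$$e^{-3}\int_{\mathcal G_r}\varphi\le\int_{\mathcal B^c}\varphi.$$
So $\mathcal G_r$ has initial probability at most $\eta/(N+1)$. With probability at least $1-\eta$, all of $z_0,\dots,z_N$ lie in $\mathcal B$. On this event, (20) gives
$$\|\Sigma-\bar S_N\|\le\frac{\Lambda R}2+\frac R{hN}\le\frac{3R}{2hN}\le5R^3\sqrt{\frac k{\sigma_dN}}.\qquad∎$$

## B Analysis for white data

### B.1 Proof of Lemma 3

Suppose that
$$\operatorname{rank}[X,BX,\dots,B^{L-1}X]=kL,\qquad\operatorname{rank}[X,BX,\dots,B^LX]=d. \tag{22}$$
These conditions hold at any point of $\mathcal S$ with positive pivots. They therefore fail only on a proper algebraic subset, which has measure zero.

Let $\mathcal H$ be the column space of the first matrix in (22). The map $v\mapsto B^LXv \bmod\mathcal H$ has a kernel of dimension $k-k'$. Choose an orthogonal $Z$ whose first $k-k'$ columns span this kernel. Let $v_1,\dots,v_k$ be the columns of $XZ$, and put $v_i=Bv_{\pi(i)}$ for $i>k$. By (22), these vectors form a basis of $\mathbb R^d$.

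Apply Gram–Schmidt to obtain $Q=[q_1,\dots,q_d]$, and set $U=Q^TXZ$ and $J=Q^TBQ$. Then $U$ is upper triangular with positive diagonal.

Let $i>k$ and $j<\pi(i)$. If $j=\pi(i')$ for some $i'$, then $Bv_j=v_{i'}$ with $i'<i$. Otherwise $j$ is one of the first $k-k'$ indices of level $L-1$. In that case $Bv_j\in\mathcal H$ and $i>kL$. Either way, $Bv_j$ lies in the span of $v_1,\dots,v_{i-1}$. It follows that $J_{ij}=0$ for all $j<\pi(i)$, and that
$$J_{i,\pi(i)}=\frac{q_i^Tv_i}{q_{\pi(i)}^Tv_{\pi(i)}}>0.$$

Substitution in (3) gives (9). Because $O=(I+hJ)P^{-1}$, we have $O^TJO=PJP^{-1}$, with entries
$$(PJP^{-1})_{ij}=\sum_{i'\ge i,\ j'\le j}P_{ii'}J_{i'j'}(P^{-1})_{j'j}.$$
For $i>k$, a nonzero term requires $j\ge j'\ge\pi(i')\ge\pi(i)$. So the entry vanishes when $j<\pi(i)$. When $j=\pi(i)$, only the term with $i'=i$ and $j'=j$ remains. Finally, $PU$ is upper triangular, and $U^+U^{+T}$ is supported on the leading $k\times k$ block. This proves the invariance of $\mathcal S$ and (10). ∎

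### B.2 Proof of Lemma 4

**The potential.** Put $b_i=J_{ii}$ and $x_i=b_i-\Lambda\nu_i$. From (11),
$$\frac d{dt}\big(\|U\|^2+\|J\|^2\big)=2\sum_ib_i(\sigma-\Lambda b_i)-4\Lambda\sum_{i<j}J_{ij}^2,$$
$$\dot b_i=\sigma-\Lambda b_i-(UU^T)_{ii}+2\sum_{j>i}J_{ij}^2-2\sum_{j<i}J_{ij}^2.$$
For every $i$, either $\nu_i=0$ or $(UU^T)_{ii}=0$. Hence
$$\frac d{dt}\sum_i\nu_ib_i=\sum_i\nu_i(\sigma-\Lambda b_i)-2\sum_{i<j}(\nu_j-\nu_i)J_{ij}^2.$$
Subtract $2\Lambda$ times this identity from the first one, and use $\sigma-\Lambda b_i=\sigma-\delta\nu_i-\Lambda x_i$. This gives
$$\frac d{dt}\big(\|U\|^2+\|J-\Lambda\operatorname{diag}(\nu)\|^2\big)=2\sum_i(\sigma-\delta\nu_i)x_i-W. \tag{23}$$

Differentiating (10) at $h=0$ gives
$$\dot a_i=b_ia_i\quad(i\le k),\qquad\dot a_i=(b_i-b_{\pi(i)}-\Lambda)a_i\quad(i>k).$$
So the flow preserves the signs of the pivots. For active $i$, the two growth rates equal $x_i$ and $x_i-x_{\pi(i)}$. Summation by parts along each chain yields
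$$\frac d{dt}\sum_{i\le p}c_i\log a_i^2=2\sum_i(\sigma-\delta\nu_i)x_i.$$
Together with (23), this proves $\dot V=-W$.

The function $V$ is a sum of functions of the individual free entries, each with positive second derivative. Minimizing them separately gives (12). Since $V$ cannot increase, $z_*$ is an equilibrium.

**Part (a).** Because $\kappa$ is not an integer, $\nu_j-\nu_i=1$ only when $i$ and $j$ are active and lie on consecutive levels. So $\{W=0\}$ is an affine space $\mathcal Z$. It consists of the points with $J_{ii}=\Lambda\nu_i$ at which the off-diagonal entries of $J$ vanish, except between consecutive active levels.

Let $A_0$ be the leading $k\times k$ block of $U$ divided by $\sqrt2$. For $1\le j\le\ell_p$, let $A_j$ be the block of $J$ with rows on level $j$ and columns on level $j-1$. Put $A_{\ell_p+1}=0$. These blocks parametrize $\mathcal Z$. Each is upper triangular, except that $A_L$, if present, is an upper triangular matrix preceded by $k-k'$ zero columns.

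On $\mathcal Z$, the diagonal block of $\dot J$ at level $j\le\ell_p$ is
$$2A_{j+1}^TA_{j+1}-2A_jA_j^T+(\sigma-\delta j)I. \tag{24}$$
If a solution stays in $\mathcal Z$, all these blocks vanish.

We argue downward from $j=\ell_p$. If $A_{j+1}^TA_{j+1}$ is diagonal, then (24) determines $A_jA_j^T$ as a positive diagonal matrix, since $\sigma>\delta j$. An invertible triangular matrix with orthogonal rows is diagonal. As the pivots are nonnegative, $A_j$ is uniquely determined, and $A_j^TA_j$ is again diagonal. The resulting point is (12).

**Part (b).** Let $\mathcal A$ be the linearization of (11) at $z_*$. Expanding $\dot V=-W$ to second order gives
$$\langle\nabla^2V(z_*)\zeta,\mathcal A\zeta\rangle=-W(z_*+\zeta).$$
The Hessian is positive definite, so no eigenvalue of $\mathcal A$ has positive real part.

An eigenvalue on the imaginary axis would give a nonzero constant or periodic solution of $\dot\zeta=\mathcal A\zeta$. The Hessian form would be constant along it, so $z_*+\zeta(t)\in\mathcal Z$ for all $t$. The linearization of (24) would then vanish. Writing $H_j$ for the variation of $A_j$, this says
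$$H_jA_j^T+A_jH_j^T=H_{j+1}^TA_{j+1}+A_{j+1}^TH_{j+1}.$$
If $H_{j+1}=0$, then $H_jA_j^T$ is both antisymmetric and upper triangular, so it is zero. Apart from zero columns shared with $H_j$, the block $A_j$ is a positive diagonal matrix. Hence $H_j=0$. Downward induction gives $\zeta=0$, a contradiction. ∎

### B.3 Proof of Theorem 3

**Step 1: local contraction.** By Lemma 4(b), there are an inner product on $\mathcal S$ and a constant $c>0$ such that $\langle\mathcal A\zeta,\zeta\rangle\le-3c|\zeta|^2$. The map $\Phi_h$ is smooth in $(h,z)$. So there is a closed ball $\mathcal N$ about $z_*$ on which $|D\Phi_h|\le1-ch$ for all small $h$.

Moreover $\Phi_h(z_*)-z_*=\mathcal O(h^2)$. For small $h$, the map $\Phi_h$ is therefore a contraction of $\mathcal N$ into itself. Its fixed point $z_h=(U_h,J_h)$ satisfies $z_h-z_*=\mathcal O(h)$.

**Step 2: every orbit with positive pivots enters $\mathcal N$.** Let $\mathcal K$ be the compact set of points of $\mathcal S\cap\mathcal K_R$ with nonnegative pivots. By Lemma 2 and (9)–(10), it is forward invariant under $\Phi_h$. Letting $h\to0$ shows that it is also forward invariant under (11).

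For the solution $z(t)$ of (11) starting at $z$, put
$$g(z)=\int_0^1W(z(t))\,dt.$$
This function is continuous. By Lemma 4(a) and compactness, $g\ge g_0>0$ on $\mathcal K\setminus\operatorname{int}\mathcal N$.

By (10), each $\log(a_i^+/a_i)$ extends to a smooth function of $(h,z)$ near $\{0\}\times\mathcal K$, including points where pivots vanish. Consequently
$$V(\Phi_hz)-V(z)=-hW(z)+\mathcal O(h^2)$$
uniformly over all $z\in\mathcal K$ with positive pivots, however small those pivots are.

Over $\lfloor1/h\rfloor$ steps the iterates stay within $\mathcal O(h)$ of the flow, uniformly on $\mathcal K$. So $V$ decreases over these steps by $g(z)+\mathcal O(h)$. For small $h$ this is at least $g_0/2$ whenever $z\notin\mathcal N$. Since $V$ is bounded below, the orbit enters $\mathcal N$. It then converges to $z_h$ at rate $e^{-chr}$. By Lemma 3, this covers almost every initial point in $\mathcal K_R$, with $h_0$ independent of the point.

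**Step 3: the rotation.** Let $O_{(r)}$ and $O_h$ be the orthogonal QR factors of $I+hJ_r$ and $I+hJ_h$. The frames satisfy $Q_{r+1}=Q_rO_{(r)}$, so
$$\|Q_{r+1}O_h^{-r-1}-Q_rO_h^{-r}\|=\|O_{(r)}-O_h\|=\mathcal O(e^{-chr}).$$
Thus $Q_rO_h^{-r}$ converges at this rate to an orthogonal matrix $Q$. This proves the formulas in (i).

If $\delta>\sigma$, then $J_*=0_k\oplus(\sigma/\Lambda)I$ and $U_*U_*^T=\sigma I_k\oplus0$. This point is fixed by $\Phi_h$, so $z_h=z_*$ and $O_h=I$.

If $\delta<\sigma$, the index $k+1$ is active, and (12) gives $J_*U_*\ne0$. Hence $\|B_rX_r\|\to\|J_hU_h\|>0$ for small $h$. Since $\nabla_Xf=-2YX$, this completes (i).

**Step 4: the spectrum.** Consider the points of $\mathcal S$ with $J=J'\oplus(\sigma/\Lambda)I_{d-p}$. They form a closed affine subspace that contains $z_*$ and is preserved by $\Phi_h$. It therefore contains $z_h$. Consequently
$$\sigma I-\Lambda J_h=C'_h\oplus0_{d-p},\qquad O_h=O'_h\oplus I_{d-p}, \tag{25}$$
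where $C'_h$ is within $\mathcal O(h)$ of the active block $C'_*$ of $\sigma I-\Lambda J_*$.

After a permutation, $C'_*$ is a direct sum of tridiagonal matrices, one for each chain. Take a chain with $m$ active indices, and put $\alpha=2\kappa-2m+1$. Since $\kappa>m-1$, we have $\alpha>-1$. The index at level $m-u$ has
$$c_i=\sum_{j=m-u}^{m-1}(\sigma-\delta j)=\frac\delta2\,u(u+\alpha).$$
List the chain in reverse order. By (12), the corresponding block of $(2/\delta)C'_*$ has diagonal entries $2u+\alpha+1$ for $0\le u<m$, and off-diagonal entries $-\sqrt{u(u+\alpha)}$ for $1\le u<m$. The characteristic polynomials of its leading submatrices satisfy
$$\chi_{u+1}(x)=(x-2u-\alpha-1)\chi_u(x)-u(u+\alpha)\chi_{u-1}(x),\qquad\chi_0=1.$$
This is the recurrence of the monic Laguerre polynomials, whose zeros are positive when $\alpha>-1$ (Szegő, 1975, §§3.3 and 5.1). Weyl's inequality now gives (ii), and shows that $C'_h\succ0$ for small $h$.

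**Step 5: the mixture.** By (20), (25) and part (i),
$$\bar S_N=Q\left[\Big(\frac1N\sum_{r<N}(O'_h)^rC'_h(O'_h)^{-r}\Big)\oplus0\right]Q^T+o(1).$$
Cesàro averages of an orthogonal linear map converge, so $\bar S_\infty$ exists. Every summand is at least $\lambda_{\min}(C'_h)I_p$, so $\bar S_\infty$ has rank exactly $p$. Its trace satisfies
$$\operatorname{Tr}(\Sigma-\bar S_\infty)=\Lambda\operatorname{Tr}J_h=\delta\sum_i\nu_i+\mathcal O(h).$$
By (21), the matrix $\Sigma-\bar S_\infty$ is within $\mathcal O(h)$ of the positive semidefinite cone in nuclear norm. Its nuclear norm and its trace therefore differ by $\mathcal O(h)$. Since $\delta\nu_i=\min\{\sigma,\delta\ell_i\}$, this proves (13). ∎
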